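# Identifying the optimal rank in randomly perturbed semidefinite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the optimal rank of a semidefinite program of order $n$ can be determined from an interior point. Fix any constraint operator, and add Gaussian noise of size $\sigma$ to the objective and to a matrix that generates the right-hand side. We prove that, except with probability $\delta$, any optimal pair is strictly complementary by a margin $\sigma\delta/\mathrm{poly}(n)$. If the pair has norm at most $R$, its condition number is at most $R\,\mathrm{poly}(n)/(\sigma\delta)$. Neither bound involves the constraint operator or a bit length. When all the data are normalized and perturbed, an interior point method needs $O(\sqrt n\log(n/\sigma))$ expected iterations either to prove infeasibility or to certify the optimal rank, together with a point from which Newton's method converges quadratically. These conclusions concern the perturbed problem.

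## 1 The central path

Let $E$ be the space of real symmetric matrices of order $n\ge2$ with a fixed block-diagonal structure, and let $N=\dim E$. We write $X\bullet S=\operatorname{tr}XS$. Matrices carry the Frobenius norm, and linear maps carry the operator norm. We consider the pair of problems

$$
\begin{array}{ll}\text{minimize}&C\bullet X\\ \text{subject to}&\mathcal AX=b,\ X\succeq0,\end{array}
\qquad\quad
\begin{array}{ll}\text{maximize}&b^Ty\\ \text{subject to}&\mathcal A^*y+S=C,\ S\succeq0.\end{array}
\tag{1}
$$

The map $\mathcal AX=(A_i\bullet X)_{i=1}^m$ is assumed to be onto, so that $b=\mathcal AD$ for some $D\in E$. Blocks of order one give linear programming. A feasible pair with $X\bullet S=0$ is an *optimal pair*. The optimal pairs form a convex set, which is nonempty when both problems are strictly feasible. In that case, for each $\mu>0$ exactly one feasible pair satisfies $XS=\mu I$, and these pairs form the *central path*.

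For linear programs with real data, Vavasis and Ye [22] showed that one central path point can settle the problem. If the sorted slacks have a gap whose size exceeds a number depending only on $\mathcal A$, and the small slacks index a basis, then that basis is optimal. We want the corresponding statement for (1). Its solution is generally irrational, so we ask for the optimal rank, a proof that this rank is correct, and a point from which Newton's method converges quadratically from its first step.

The direct analogue of their theorem is false. Take $n=3$, $g>1$, the constraints

$$X_{11}=4g,\qquad X_{12}=0,\qquad X_{22}+X_{13}=1,$$

and $C=\operatorname{diag}(1/(4g),1,g)$. Then $(C^{-1},C)$ is central, with a gap $g$ after the second slack eigenvalue. The operator $\mathcal A$ does not depend on $g$ and maps the leading $2\times2$ block bijectively onto $\mathbb R^3$. However, putting $t=X_{13}\le1$, the objective is at least $2-t+t^2/4$. The optimum has $t=1$ and rank one.

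The known identification results depend on the unknown solution. Mohammad-Nezhad and Terlaky [14] bound the required $\mu$ in terms of its smallest positive eigenvalues, which can be doubly exponentially small. The rank tests in [20] describe the limit $\mu\to0$, and small residuals need not imply comparably small errors [16, 20].

Alizadeh, Haeberly and Overton [1] proved that strict complementarity and nondegeneracy hold for almost all data; see also [8, 17]. They also showed that these properties make Newton's method applicable at the solution [2]. Such genericity theorems give no polynomial margin. Probabilistic estimates are known for the feasibility condition number and the rank distribution of Gaussian programs [3, 4], and for approximate solution by low-rank methods [6]. For linear programming, termination was analyzed on average by Ye [24] and under perturbation by Spielman and Teng [19]. We know of no such theorem for semidefinite programming.

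Section 2 gives a checkable certificate. Section 3 proves polynomial margins when $D$ and $C$ receive Gaussian noise and $\mathcal A$ is arbitrary. The nondegeneracy margin, and the iteration bounds that follow, also involve the norm of the solution. Section 4 removes this norm when all the data are perturbed, and treats the maximum cut relaxation with only its objective perturbed.

## 2 The parameters $\gamma$ and $K$

Let $P$ be the orthogonal projection of $E$ onto the nullspace of $\mathcal A$, and let $P^\perp=\mathrm{Id}-P$. The reflection $U=P^\perp-P$ is an isometry. The linear equations of (1) can be written as

$$P^\perp X-PS=Q,\qquad\text{where } Q=P^\perp D-PC. \tag{2}$$

Write $X\circ H=\mathcal L_XH=XH+HX$, and define

$$\mathcal J_{X,S}=\mathcal L_SP-\mathcal L_XP^\perp .$$

This is the Jacobian of the equation $X\circ S=0$ of [2], restricted to the solutions of (2).

Suppose that $X,S\succeq0$ commute and that $X+S\succ0$. Define

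$$\gamma=\lambda_{\min}(X+S),\qquad \Omega=\mathcal L_{X+S}^{-1}\mathcal L_X,\qquad K=\|(\Omega-P)^{-1}\|,$$

with $K=\infty$ if the inverse does not exist. The map $\Omega$ is symmetric with eigenvalues in $[0,1]$. Hence $\|\Omega-P\|\le1$ and $K\ge1$. Moreover,

$$\mathcal J_{X,S}=\mathcal L_{X+S}(P-\Omega),\qquad \|\mathcal J_{X,S}^{-1}\|\le K/(2\gamma). \tag{3}$$

At an optimal pair, $\gamma$ measures strict complementarity. The number $K$ measures primal and dual nondegeneracy, since $\|\Omega H\|\ge\|H\|/K$ on the image of $\mathcal A^*$ and $\|H-\Omega H\|\ge\|H\|/K$ on the nullspace of $\mathcal A$.

We use the Newton–Kantorovich theorem in the following form [15]. Suppose that $Df$ is $\ell$-Lipschitz, $\|Df(0)^{-1}\|\le\beta$, $\|Df(0)^{-1}f(0)\|\le\eta$ and $\beta\ell\eta\le1/4$. Then the Newton iterates $H_k$ from $0$ converge to a nonsingular zero $H^*$, with $\|H^*\|\le1.2\eta$ and $\|H_k-H^*\|\le4\eta\,2^{-2^k}$.

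**Lemma 1** *Let $X,S\in E$ satisfy (2), and suppose that*

$$\|\mathcal J_{X,S}^{-1}\|\le\beta,\qquad X+S\succeq I/(2\beta),\qquad \|X\circ S\|\le1/(8\beta^2).$$

*Then (1) has a unique optimal pair $(X^*,S^*)$, and $\gamma^*=\lambda_{\min}(X^*+S^*)>0$. The rank of $X^*$ is the number of positive eigenvalues of $X-S$, and*

$$\|(X^*-S^*)-(X-S)\|\le2\beta\|X\circ S\|.$$

*After $k$ Newton steps from $(X,S)$, the errors in $X$ and $S$ are at most $2^{1-2^k}\gamma^*$.*

PROOF. The solutions of (2) are the pairs $(X+PH,S-P^\perp H)$ with $H\in E$. Let

$$f(H)=(X+PH)\circ(S-P^\perp H)=X\circ S+\mathcal J_{X,S}H-PH\circ P^\perp H.$$

The derivative of $f$ is $2$-Lipschitz. Taking $\eta=\beta\|X\circ S\|$, we obtain an isolated zero $H^*$ with $\|H^*\|\le1.2\eta<1/(4\beta)$. Let $(X^*,S^*)$ be the corresponding pair.

We have $X^*+S^*=X+S-UH^*$, so $\gamma^*>1/(4\beta)$. Since $X^*\circ S^*=0$, we also have $(X^*+S^*)^2=(X^*-S^*)^2$. Thus $X^*+S^*$ is the absolute value of $X^*-S^*$, and $X^*,S^*$ are the positive and negative parts of this difference. The pair is therefore optimal. It is unique because the optimal pairs give a convex set of zeros of $f$.

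The eigenvalues of $X^*-S^*=X-S+H^*$ exceed $\|H^*\|$ in absolute value, so $X-S$ has the same inertia. The Newton error is at most $2^{-2^k}/(2\beta)\le2^{1-2^k}\gamma^*$. ∎

On the central path, Lemma 1 becomes a gap condition.

**Theorem 1** *Let $(X,S)$ be central, let $s_1\le\dots\le s_n$ be the eigenvalues of $S$, and let $1\le r<n$. Let $K_r$ be the value of $K$ at the pair $(s_rs_{r+1}S^{-1},S)$. If*

$$s_{r+1}/s_r\ge4\sqrt n\,K_r^2,$$

*then (1) has a unique optimal pair, and its ranks are $r$ and $n-r$.*

PROOF. Multiplying $b$ by $s_rs_{r+1}/\mu$ preserves the optimal ranks and replaces $X$ by $X'=s_rs_{r+1}S^{-1}$. Now $X'+S\succeq s_{r+1}I$ and $\|X'\circ S\|=2\sqrt n\,s_rs_{r+1}$. Also, $X'-S$ has $r$ positive eigenvalues. By (3), Lemma 1 applies with $\beta=K_r/(2s_{r+1})$. ∎

Away from the path we use the following test. Given $Z\in E$, form $X=UQ+PZ$ and $S=UQ-P^\perp Z$. These satisfy (2) and $X-S=Z$. We say that $Z$ *passes the test* if $X+S\succ0$, the map $\mathcal J_{X,S}$ is invertible, and $\|X\circ S\|\le1/(8\hat\beta^2)$, where

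$$\hat\beta=\max\{\|\mathcal J_{X,S}^{-1}\|_F,\ \tfrac12\|(X+S)^{-1}\|\}.$$

This can be checked in polynomially many arithmetic operations, and it implies all the conclusions of Lemma 1.

To study how the solution depends on the data, write $Z=Z^+-Z^-$ for the decomposition into positive and negative parts, and define

$$F(Z)=P^\perp Z^+-PZ^- .$$

The optimal pairs are exactly the pairs $(Z^+,Z^-)$ with $F(Z)=Q$. For nonsingular $Z$, let $\gamma(Z)$ and $K(Z)$ be the parameters of $(Z^+,Z^-)$. Call $Z$ *regular* if it is nonsingular and $K(Z)<\infty$. The map $F$ arises in Douglas–Rachford splitting, where inequality (4) below is well known [13].

**Lemma 2** *For all $Z,Z'\in E$,*

$$(F(Z)-F(Z'))\bullet(Z-Z')\ge\|F(Z)-F(Z')\|^2. \tag{4}$$

*At a nonsingular $Z$, the map $F$ is smooth and $DF(Z)=U(\Omega-P)$. A regular $Z$ is the only preimage of $F(Z)$. The image of the set of nonregular matrices has measure zero.*

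PROOF. Put $V=Z^+-Z'^+$ and $W=Z^--Z'^-$. Then $V\bullet W\le0$, and

$$(P^\perp V-PW)\bullet(V-W)=\|P^\perp V\|^2+\|PW\|^2-V\bullet W.$$

This proves (4).

Let $Z$ be nonsingular, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$, each lying in one block. The matrices $u_iu_j^T+u_ju_i^T$, with $i\le j$ in the same block, form an orthogonal basis of $E$. In this basis, the derivative of a matrix function is diagonal, and its entries are the divided differences at $\lambda_i,\lambda_j$ [5, Chapter V]. For $Z^+$, the entry is $1$ if both eigenvalues are positive, $0$ if both are negative, and $\lambda_i/(\lambda_i-\lambda_j)$ if $\lambda_i>0>\lambda_j$. These are the entries of $\Omega$. Hence

$$DF=P^\perp\Omega+P(\mathrm{Id}-\Omega)=U(\Omega-P).$$

A regular $Z$ is isolated in its fiber, and the fibers are convex, so it is the only preimage. By (4), $F$ is Lipschitz, so it maps the singular matrices to a null set. Sard's theorem covers the other nonregular matrices. ∎

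**Lemma 3** *Let $Z^*$ be regular, with $F(Z^*)=Q$ and $\|Z^*\|\le R$. Put $\beta=K(Z^*)/(2\gamma(Z^*))$. Let $Z\in E$ be arbitrary, and put $e=\|F(Z)-Q\|$.*

*(a) If $e\le1/(96\beta^2R)$, then $\|Z-Z^*\|\le12\beta Re$.*

*(b) If $e\le1/(1152N\beta^3R^2)$, then $Z$ passes the test.*

PROOF. Let $(X^*,S^*)$ be the optimal pair. Note that $\gamma(Z^*)\ge1/(2\beta)$ and $\beta R\ge1/2$.

For (a), let $\Delta=U(F(Z)-Q)$, so that $\|\Delta\|=e\le1/(48\beta)$. The pair $(X^*+\Delta,S^*+\Delta)$ satisfies (2) with $F(Z)$ in place of $Q$. Its Jacobian is within $2e$ of $\mathcal J_{X^*,S^*}$, so the inverse has norm at most $2\beta$. The sum of the pair is at least $I/(4\beta)$. Its $\circ$-product has norm at most

$$2Re+2e^2\le3Re\le1/(32\beta^2).$$

By Lemma 1 with $2\beta$ in place of $\beta$, the data $F(Z)$ have a unique solution, which lies within $12\beta Re$ of $Z^*$. That solution is $Z$.

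For (b), part (a) shows that $H=Z-Z^*$ has norm at most $1/(96N\beta^2R)$. The test uses the pair $(X^*+PH,S^*-P^\perp H)$. As before, the inverse of its Jacobian has norm at most $2\beta$, and its sum is at least $I/(4\beta)$. Thus $\hat\beta\le2\sqrt N\beta$. By (3), $\|\mathcal J_{X^*,S^*}\|\le2R$, so the $\circ$-product has norm at most

$$2R\|H\|+\|H\|^2\le3R\|H\|\le1/(32N\beta^2).\qquad∎$$

## 3 The main results

In this section $\mathcal A$, $\bar D$ and $\bar C$ are arbitrary, and

$$b=\mathcal A(\bar D+\sigma G_1),\qquad C=\bar C+\sigma G_2, \tag{5}$$

where $G_1,G_2$ are independent standard Gaussian elements of $E$. Then $Q=\bar Q+\sigma G$, with $\bar Q$ fixed and $G$ standard Gaussian. Let $\varphi$ be the density of $Q$.

Call $Q$ *solvable* if $Q\in F(E)$. By Lemma 2, almost every solvable $Q$ has a unique preimage $Z^*$, and this preimage is regular. **An event that mentions $Z^*$ is understood to include solvability.** The change of variables $Q=F(Z)$ shows that $Z^*$ has density $\varphi(F(Z))|\det DF(Z)|$, whose total mass is the probability of solvability.

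We will compare $F$ with two nearby maps that have larger Jacobians. The first map omits all data with small $\gamma$. The second at least doubles volume wherever $K$ is large. The following lemma shows that both events must then be unlikely.

**Lemma 4** *Let $\mathcal R$ be the set of regular matrices, possibly with a closed null set removed. Let $\tilde F:\mathcal R\to F(E)$ be smooth and injective. Suppose that, on $\mathcal R$,*

$$\|\tilde F-F\|\le\rho,\qquad j:=|\det D\tilde F|/|\det DF|\ge1.$$

*Then*

$$\Pr[j(Z^*)\ge2]+\Pr[Q\in F(E)\setminus\tilde F(\mathcal R)]\le3\sqrt N\rho/\sigma .$$

PROOF. Put $u=\rho/\sigma$. We may assume that $u\le1$. Let $w=u\|G\|+u^2/2$. For every $V$ with $\|V\|\le\rho$,

$$\varphi(Q+V)/\varphi(Q)\ge e^{-w}\ge1-w.$$

Changing variables first by $\tilde F$ and then by $F$ gives

$$\Pr[Q\in\tilde F(\mathcal R)]=\int_{\mathcal R}\varphi(\tilde F)\,|\det D\tilde F|\,dZ=\mathbb E\left[\mathbf 1_{Q\in F(E)}\;j(Z^*)\,\frac{\varphi(\tilde F(Z^*))}{\varphi(Q)}\right].$$

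On solvable data, the integrand is at least

$$\min\{j,2\}(1-w)\ge1+\mathbf 1_{j\ge2}-2w.$$

Therefore

$$\Pr[Q\in\tilde F(\mathcal R)]\ge\Pr[Q\in F(E)]+\Pr[j(Z^*)\ge2]-2\,\mathbb Ew.$$

Finally, $2\,\mathbb Ew\le2u\sqrt N+u^2\le3u\sqrt N$. ∎

**Theorem 2** *Under (5), for all $\epsilon,k,R>0$,*

$$\Pr[\gamma(Z^*)\le\epsilon]\le3\sqrt{nN}\,\frac{\epsilon}{\sigma}, \tag{6}$$

$$\Pr[K(Z^*)\ge k\text{ and }\|Z^*\|\le R]\le18\sqrt{nN}\,\frac{R}{\sigma k}. \tag{7}$$

PROOF. Call a linear map $M$ *monotone* if $MH\bullet H\ge0$ for all $H$. Then $\det M\ge0$, because $M+t\,\mathrm{Id}$ is nonsingular for every $t>0$. For the same reason, all principal minors of $M$ in an orthonormal basis are nonnegative. By (4), $DF$ is monotone.

For (6), we first need a fact about determinants. Fix an orthonormal basis of $E$. We claim that

$$p(\alpha,\alpha')=\det\big(P^\perp\operatorname{diag}(\alpha)+P\operatorname{diag}(\alpha')\big)$$

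is a polynomial with nonnegative coefficients. Expanding by columns shows that each coefficient has the form $\det(P^\perp\Pi+P(\mathrm{Id}-\Pi))$, where $\Pi$ is a coordinate projection. Put $V=\Pi H$ and $W=H-V$. Since $V\bullet W=0$,

$$(P^\perp V+PW)\bullet(V+W)=\|P^\perp V\|^2+\|PW\|^2\ge0.$$

Thus each coefficient is the determinant of a monotone map, which proves the claim.

For nonsingular $Z$, let $\Pi_+$ and $\Pi_-$ be the projection matrices onto its positive and negative eigenspaces. Define

$$T(Z)=Z+\epsilon(\Pi_+-\Pi_-).$$

This smooth injective map moves every eigenvalue away from zero by $\epsilon$. Let

$$\tilde F(Z)=F(T(Z))=P^\perp(Z^++\epsilon\Pi_+)-P(Z^-+\epsilon\Pi_-).$$

Then $\|\tilde F-F\|\le\epsilon\sqrt n$.

In the basis used in Lemma 2, after normalization, $D\tilde F=P^\perp\operatorname{diag}(\alpha)+P\operatorname{diag}(\alpha')$, where

$$
(\alpha_{ij},\alpha'_{ij})=
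\begin{cases}
(1,0)&\text{if }\lambda_i,\lambda_j>0,\\[2pt]
(0,1)&\text{if }\lambda_i,\lambda_j<0,\\[2pt]
\left(\dfrac{\lambda_i+\epsilon}{\lambda_i+|\lambda_j|},\ \dfrac{|\lambda_j|+\epsilon}{\lambda_i+|\lambda_j|}\right)&\text{if }\lambda_i>0>\lambda_j .
\end{cases}
$$

These entries are nonnegative and nondecreasing in $\epsilon$, and setting $\epsilon=0$ gives $DF$. By the claim, $\det D\tilde F\ge\det DF$.

In particular, $T$ maps regular matrices to regular matrices, so $\tilde F$ is injective on them. If $Z^*$ is regular and $\gamma(Z^*)\le\epsilon$, then $Z^*$ is not in the image of $T$. By uniqueness of the preimage, $F(Z^*)$ is not in the image of $\tilde F$. Lemma 4 now gives (6).

For (7), let $\pi$ be the nearest-point projection onto the ball $\|Z\|\le R$. Put $t=2/k$, and this time define

$$\tilde F(Z)=F(Z)+t\pi(Z)+2tR\,U(I).$$

Then $\|\tilde F-F\|\le3tR\sqrt n$. We can also write

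$$\tilde F(Z)=P^\perp\big(Z^++t\pi(Z)+2tRI\big)-P\big(Z^--t\pi(Z)+2tRI\big).$$

Both matrices in parentheses are positive definite. The data $\tilde F(Z)$ are therefore strictly feasible on both sides, and hence solvable.

Suppose that $\tilde F(Z)=\tilde F(Z')$. Take the inner product of the difference with $Z-Z'$, and use (4) and the monotonicity of $\pi$. This gives $F(Z)=F(Z')$. Thus $\tilde F$ is injective on the regular matrices.

Off the sphere $\|Z\|=R$, the map $\pi$ is smooth and $D\pi$ is symmetric positive semidefinite. Expand $\det(DF+tD\pi)$ in an eigenbasis of $D\pi$. The principal minors of $DF$ are nonnegative, so $j\ge1$.

Inside the ball, $j=\det(\mathrm{Id}+tM)$, where $M=(DF)^{-1}$ is monotone and $\|M\|=K(Z)$. We have

$$\|H+tMH\|^2\ge\|H\|^2+t^2\|MH\|^2 .$$

Every singular value of $\mathrm{Id}+tM$ is therefore at least $1$, and the largest is at least $tK(Z)$. Hence $K(Z)\ge k$ implies $j\ge2$. Lemma 4 with $\rho=6R\sqrt n/k$ gives (7). ∎

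The first consequence is that a gap opens at the correct rank early on the central path. No bound on the data or on the solution is needed.

**Theorem 3** *Assume (5), let $0<\delta<1$, and put $\mu_0=\sigma^2\delta^2/(9n^3N)$. With probability at least $1-\delta$, the following holds if both problems are strictly feasible. At every central path point with $\mu\le\mu_0$, the optimal rank $r=\operatorname{rank}X^*$ satisfies*

$$s_r<\sqrt\mu<s_{r+1},\qquad s_{r+1}\ge(\mu_0/\mu)\,s_r,$$

*where $s_0=0$ and $s_{n+1}=\infty$.*

PROOF. By (6), we may assume that $\gamma=\gamma(Z^*)>n\sqrt{\mu_0}$. The rest is a standard estimate; compare [14]. From $(X-X^*)\bullet(S-S^*)=0$ we get

$$X^*\bullet S+S^*\bullet X=n\mu.$$

The compression of $S$ to the range of $X^*$ therefore has trace at most $n\mu/\gamma$. Hence $s_r\le n\mu/\gamma<\mu/\sqrt{\mu_0}$. Likewise, $X=\mu S^{-1}$ has $n-r$ eigenvalues at most $n\mu/\gamma$. Hence $s_{r+1}\ge\gamma/n>\sqrt{\mu_0}$. ∎

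For an algorithm that needs no feasible starting point, we use short-step path following on the self-dual embedding [7, 18]. We call this the *homogeneous method*. It starts at $X=S=I$, $y=0$, $\tau=\kappa=\theta=1$, and each iteration multiplies $\theta$ by at most $1-c/\sqrt n$, for an absolute constant $c>0$. Its iterates have $X,S\succ0$ and $\tau,\kappa>0$, and they satisfy

$$
\begin{gathered}
\mathcal AX-\tau b=\theta(\mathcal AI-b),\qquad \mathcal A^*y+S-\tau C=\theta(I-C),\\
C\bullet X-b^Ty+\kappa=\theta(\operatorname{tr}C+1),
\end{gathered}\tag{8}
$$

$$X\bullet S\le(n+1)\theta,\qquad \lambda_{\min}(XS)\ge\theta/2,\qquad \tau\kappa\ge\theta/2. \tag{9}$$

We also consider the Douglas–Rachford iteration

$$Z_0=0,\qquad Z_{i+1}=Z_i-F(Z_i)+Q, \tag{10}$$

which underlies the alternating direction method for (1) [23]. Its local linear convergence is known, with rates that depend on the instance [11, 12].

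**Theorem 4** *Assume (5), and let $R\ge1$ and $\sigma,\delta\in(0,1]$. With probability at least $1-\delta$, the following statements hold if there is an optimal pair with $\|X^*-S^*\|\le R$.*

*(a) Within $O(\sqrt n\log(nR/(\sigma\delta)))$ iterations of the homogeneous method, the matrix $(X-S)/\tau$ passes the test.*

*(b) For every $\epsilon\in(0,1/2]$, iteration (10) reaches $\|Z_i-Z^*\|\le\epsilon R$ within $(nR/(\sigma\delta))^{O(1)}\log(1/\epsilon)$ steps.*

*The implied constants are absolute.*

PROOF. Apply (6) and (7), each with failure probability $\delta/2$. We may then assume that $Z^*$ is regular and that

$$\beta=K(Z^*)/(2\gamma(Z^*))\le108\,nNR/(\sigma\delta)^2 .$$

For (a), equations (8) and the optimality of $(X^*,S^*)$ give

$$X^*\bullet S+S^*\bullet X+\kappa=\theta(\operatorname{tr}X^*+\operatorname{tr}S^*+1).$$

Thus $\kappa\le\theta(\sqrt nR+1)$. By (9), $1/\tau\le2(\sqrt nR+1)$.

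Put $Z=(X-S)/\tau$ and $\Delta=X/\tau-Z^+=S/\tau-Z^-$. Taking the inner product of these two expressions for $\Delta$ shows that $\|\Delta\|^2\le X\bullet S/\tau^2$. By (8),

$$F(Z)-Q=(\theta/\tau)(U(I)-Q)-U\Delta .$$

Since $\|Q\|\le\|Z^*\|\le R$ by (4), we obtain

$$\|F(Z)-Q\|\le2(\sqrt nR+1)\left(\theta(\sqrt n+R)+\sqrt{(n+1)\theta}\right).$$

Lemma 3(b) applies once $1/\theta$ exceeds a fixed power of $nR/(\sigma\delta)$.

For (b), put $d_i=\|Z_i-Z^*\|$ and $e_i=\|F(Z_i)-Q\|$. By (4), $d_{i+1}^2\le d_i^2-e_i^2$, and so $d_i\le R$. We claim that $d_i\le96\beta^2R^2e_i$. If $e_i\le1/(96\beta^2R)$, this follows from Lemma 3(a). Otherwise it follows from $d_i\le R$. Hence

$$d_{i+1}^2\le\big(1-(96\beta^2R^2)^{-2}\big)d_i^2.\qquad∎$$

Once the test is passed, Lemma 1 gives relative accuracy $\epsilon$ after $O(\log\log(1/\epsilon))$ Newton steps.

## 4 Two other perturbation models

In this section $\sigma,\delta\in(0,1]$. We call a number *moderate* if its absolute value is at most $(n/(\sigma\delta))^c$ for an absolute constant $c$.

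We first perturb all the data, as in the smoothed analysis of linear programming [19]. The first part of the proof bounds the distance to ill-posedness, in the spirit of [9].

**Theorem 5** *Let $1\le m\le N$, and let the data $(A_1,\dots,A_m,b,C)$ have Euclidean norm at most $1$. Add independent $\mathcal N(0,\sigma^2)$ noise to each coordinate in an orthonormal basis. With probability at least $1-\delta$, within $O(\sqrt n\log(n/(\sigma\delta)))$ iterations the homogeneous method reaches one of the following outcomes:*

1. *$(X-S)/\tau$ passes the test;*
2. *$-\mathcal A^*y\succ0$ and $b^Ty>0$, which proves primal infeasibility;*
3. *$PX\succ0$ and $C\bullet PX<0$, which proves dual infeasibility.*

*The expected number of iterations is $O(\sqrt n\log(n/\sigma))$.*

PROOF. The perturbed $\mathcal A$ is almost surely onto. By Markov's inequality, there is a moderate $M\ge1$ that bounds the norm of the perturbed data with probability at least $1-\delta/3$. Define

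$$h_P=\max_{\|v\|_\infty=1}\min\{\lambda_{\min}(-\mathcal A^*v),\,b^Tv\},\qquad
h_D=\max_{a\ge0,\ \|(a,v)\|_\infty=1}\lambda_{\min}(aC-\mathcal A^*v).$$

Split these maxima over the facets $v_i=\pm1$ and $a=1$, obtaining $4m+1$ partial maxima. Replacing $(A_i,b_i)$ by $(A_i-tI,b_i+t)$ adds exactly $\pm t$ to the partial maxima with $v_i=\pm1$. Replacing $C$ by $C+tI$ adds $t$ to the one with $a=1$. Conditioning on the noise orthogonal to the relevant direction gives

$$\Pr[\min\{|h_P|,|h_D|\}\le\rho]\le(4m+1)\sqrt{n+1}\,\rho/\sigma .$$

Choose $\rho$ so that the right-hand side is $\delta/3$. Then $\rho\le1$ and $1/\rho$ is moderate. Outside the two exceptional events, at least one of the following cases holds.

*Case 1: $h_P<-\rho$ and $h_D>\rho$.* Take a maximizer $(a,v)$ for $h_D$, and increase $a$ by $\rho/(2M)$. Then $S^0=C-\mathcal A^*v/a$ is dual feasible, has moderate norm, and satisfies $S^0\succeq(\rho/4)I$.

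Next, consider the compact convex set

$$\{\mathcal AY-ab:\ Y\succeq0,\ a\ge0,\ \operatorname{tr}Y+a=1\}.$$

Its support function at $v$ is at least $\rho\|v\|_\infty$, so it contains the $\ell_1$ ball of radius $\rho$. Put $\eta=\rho/(1+\|\mathcal AI-b\|_1)$, and choose $(Y,a)$ representing $-\eta(\mathcal AI-b)$. Then $X^0=(Y+\eta I)/(a+\eta)$ is primal feasible, has moderate norm, and satisfies $X^0\succeq(\eta/2)I$.

An optimal pair therefore exists. The identity $X^*\bullet S^0+X^0\bullet S^*=X^0\bullet S^0$ bounds $\|Z^*\|$ by a moderate, nonrandom $R$.

Condition on $\mathcal A$, with $\|\mathcal A\|\le M$. The noise in $b$ is distributed as $(\sigma/M)\mathcal AG_1$ plus an independent Gaussian vector. The noise in $C$ is distributed as $(\sigma/M)G_2$ plus an independent Gaussian matrix. After conditioning on these two remainders, we have model (5) with noise level $\sigma/M$. By Theorem 4, the probability that Case 1 holds but outcome 1 is not reached in time is at most $\delta/3$.

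*Case 2: $h_P>\rho$.* For a maximizer $v$, let $S_0=-\mathcal A^*v\succeq\rho I$ and $\kappa_0=b^Tv\ge\rho$. By (8),

$$S_0\bullet X+\kappa_0\tau=\theta(\operatorname{tr}S_0+\kappa_0).$$

Thus $\|X\|/\theta$ and $\tau/\theta$ are moderate. By (9), so are $1/\lambda_{\min}(S)$ and $1/\kappa$. The last two equations of (8) give outcome 2 once $1/\theta$ exceeds a moderate number.

*Case 3: $h_D<-\rho$.* By separation, the closed convex set

$$\{(C\bullet Y+t,\ \mathcal AY):\ Y\succeq0,\ \operatorname{tr}Y=1,\ t\ge0\}$$

contains the $\ell_1$ ball of radius $\rho$. Put $\eta=\rho/(1+|\operatorname{tr}C+1|+\|\mathcal AI\|_1)$, and choose $(Y,t)$ representing $-\eta(\operatorname{tr}C+1,\mathcal AI)$. Then $X_0=Y+\eta I$ satisfies $\mathcal AX_0=0$ and $\kappa_0:=-C\bullet X_0\ge\eta$. By (8),

$$X_0\bullet S+\kappa_0\tau=\theta(\operatorname{tr}X_0+\kappa_0).$$

Thus $\|S\|/\theta$, $\tau/\theta$, $1/\lambda_{\min}(X)$ and $1/\kappa$ are moderate.

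Taking $a=0$ in the definition of $h_D$ gives $\|\mathcal A^*v\|\ge\rho\|v\|_\infty$ for all $v$. The first two equations of (8) then show that $\|y\|/\theta$ and $\|P^\perp X\|/\theta$ are moderate. Together with the third equation, this gives outcome 3 once $1/\theta$ exceeds a moderate number.

The method does not depend on $\delta$, so integrating the tail bound gives the expectation. ∎

In combinatorial applications the constraints are fixed. For the maximum cut relaxation [10], perturbing the objective is enough.

**Theorem 6** *Let $E$ consist of all symmetric matrices of order $n$, and let the constraints be $X_{ii}=1$ for all $i$. Let $C=\bar C+\sigma G$, where $\|\bar C\|\le1$ and $G$ is standard Gaussian. With probability at least $1-\delta$, the numbers $\|Z^*\|$, $1/\gamma(Z^*)$ and $K(Z^*)$ are moderate, and conclusions (a) and (b) of Theorem 4 hold with $R$ replaced by $1$.*

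PROOF. Introduce an auxiliary problem with objective $C$ and constraints $X_{ii}=b_i$. Here $b_i=1+\sigma'g_i$, and the $g_i$ are standard Gaussians, independent of each other and of $C$. Take $\eta=c\sigma\delta/N$ and $\sigma'=c\eta\delta/n$, where $c>0$ is a small absolute constant. Except with probability $\delta/8$, we have $|b_i-1|\le\eta\le1/2$ for all $i$.

On this event the auxiliary problem is strictly feasible on both sides. Its optimal pair satisfies

$$\operatorname{tr}X^*\le2n,\qquad S^*\bullet\operatorname{diag}(b)=C\bullet(\operatorname{diag}(b)-X^*).$$

The pair therefore has moderate norm whenever $C$ does. Split the noise in $C$ as in the preceding proof, and apply Theorem 2 at noise level $\sigma'$. With total failure probability at most $\delta/2$, the three numbers in the statement are moderate for the auxiliary problem.

Let $\Lambda=\operatorname{diag}(b)^{1/2}$. The substitution $(X,S)\mapsto(\Lambda^{-1}X\Lambda^{-1},\Lambda S\Lambda)$ turns the auxiliary problem into the one with unit diagonal and objective $C'=\Lambda C\Lambda$. Both congruences commute with $P$ and have norm at most $2$. Thus $\|Z^*\|$ and $1/\gamma$ grow by a factor of at most $2$.

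The number $K$ is the norm of the derivative of the local solution map $Q\mapsto Z^*$. The new solution map is obtained by transforming the data, applying the old solution map, and transforming $Z^+$ and $Z^-$ back. Hence $K$ grows by a factor of at most $2(2+2)=8$.

Given $b$, the matrix $C'$ is obtained by multiplying each independent Gaussian entry of $C$ by a number in $[1-\eta,1+\eta]$. The laws of $C'$ and $C$ are therefore within total variation distance $O(N\eta/\sigma)\le\delta/4$. This proves the first claim. The proof of Theorem 4 uses only bounds on $\|Z^*\|$ and $\beta$, and so gives the rest. ∎

## 5 Remarks

For diagonal matrices, (6) reads $3n\epsilon/\sigma$, which is sharp up to a constant. To see this, take $n$ even, the constraints $x_{2i-1}-x_{2i}=b_i$, $\bar D=0$, $\bar C=I$, and small $\sigma$. Then $\gamma\le\min_i|b_i|$. We do not know the correct power of $n$ for a single full block.

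The factor $R$ in (7) cannot be dropped when $\mathcal A$ is arbitrary. Minimize $x_1+x_2$ subject to $tx_1-x_2=1$ and $x\ge0$. For small $\sigma$, both $K$ and $\|Z^*\|$ are of order $1/t$ as $t\downarrow0$, with probability close to one.

The certified rank is that of the perturbed problem, and it may differ from the rank before perturbation. The theorems therefore give no worst-case bound for exact semidefinite programming. They also use noise in every direction within the blocks. A natural next question is whether Theorem 6 remains true when only the weights on the edges of a given graph are perturbed.
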